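\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\setlist[enumerate]{label=(\alph*)}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\MEC}{MEC}
\DeclareMathOperator{\NEC}{NEC}

\title{A Sharp Threshold for the Size of Markov Equivalence Classes\\ under Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unmeasured confounders enlarge the set of causal graphs that agree with the observed conditional independences. We determine how much confounding causal discovery can tolerate in a random acyclic directed mixed graph on $n$ vertices, with directed edge parameter $p$ and bidirected edge probability $q$. There is a sharp threshold at $1/p+1/q=n$. At bounded average degree, the Markov equivalence class jumps there from $2^{\Theta(n)}$ to $2^{\Theta(n^2)}$ members, while the nested Markov equivalence class keeps size $2^{\Theta(n)}$. For sparse graphs of growing degree we find the exact exponent of the class size and the exact fraction of identifiable causal edges. Finally, we show that a constant fraction of all acyclic directed mixed graphs lie in a single class.
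\end{abstract}

\section{Introduction}

Conditional independences determine a causal graph only up to its \emph{Markov equivalence class} \citep{VP,SGS}. The size of this class, and the set of edges on which its members agree, limit every method that learns from independences alone. For directed acyclic graphs (DAGs), computations \citep{GP} suggested that classes are typically small, and \citet{SS} proved that a uniformly random DAG has a class of bounded expected size. Other random DAG models were studied by \citet{Katz} and \citet{ES}.

\citet{JES} showed that small classes depend on strong assumptions. They proved lower bounds for the distribution $D(n,p)$, which is a random directed graph with edge probability $p$ conditioned to be acyclic. They also considered acyclic directed mixed graphs (ADMGs), whose bidirected edges represent unmeasured confounders. For a uniformly random ADMG they bounded the expected class size from below by roughly $2^{n^2/168}$, and they questioned how informative the associated maximal ancestral graph is. However, a uniformly random ADMG is dense, and half of its pairs are confounded. Their result leaves open whether anything similar happens when each variable has only a few causes and a few confounders.

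In this paper, we show that it does, and we locate the point at which it starts. The mechanism is percolation. Once the confounders among the ancestors of a variable form a giant component, that variable has a constant chance of being inseparable from linearly many others. To find the threshold we therefore need the number of ancestors in $D(n,p)$. We show that its maximum is about $n-1/p$ whenever $np>1$. In particular, it is linear in $n$ even at bounded average degree.

\subsection{Our Results}

Let $A(n,p,q)$ be the distribution of the ADMG whose directed part is drawn from $D(n,p)$ and whose bidirected edges appear independently with probability $q$. Here $p,q\in(0,1)$ may depend on $n$, and $A(n,1/2,1/2)$ is the uniform distribution. Logarithms have base $2$, and \emph{with high probability} (w.h.p.) means with probability $1-o(1)$.

\begin{theorem}\label{thm:threshold}
Fix $\eps>0$ and let $G\sim A(n,p,q)$.
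\begin{enumerate}
\item If $1/p+1/q\ge(1+\eps)n$, then $\E\log|\MEC(G)|=O(n^2(p+q))$.
\item If $1/p+1/q\le(1-\eps)n$, then $\log|\MEC(G)|=\Theta(n^2)$ w.h.p.
\end{enumerate}
\end{theorem}

For example, let $p=q=c/n$, so that $G$ has $O(n)$ edges. The logarithm of the class size is $O(n)$ for $c<2$. For $c>2$ it has the same order as the logarithm of the number of all ADMGs.

When the directed degree grows, however slowly, we obtain exact constants. Let $\theta(\mu)$ be the largest solution of $\theta=1-e^{-\mu\theta}$, with $\theta(\infty)=1$, and put
\[
\Phi(\lambda)=2\int_0^1x\,\theta(\lambda x)\,dx .
\]
Call a directed edge of $G$ \emph{identifiable} if it belongs to every graph in $\MEC(G)$.

\begin{theorem}\label{thm:exact}
Let $p\to0$, $np\to\infty$, $nq\to\lambda\in[0,\infty]$ and $G\sim A(n,p,q)$. Then, w.h.p.,
\begin{enumerate}
\item $\log|\MEC(G)|=(\Phi(\lambda)+o(1))\,n^2$;
\item the fraction of directed edges of $G$ that are identifiable is $1-\Phi(\lambda)+o(1)$.
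\end{enumerate}
\end{theorem}

We have $\Phi(\lambda)=0$ exactly when $\lambda\le1$. So almost all causal edges can be learned if and only if a variable has on average at most one confounder. Since $1-\theta(\mu)=\sum_{k\ge1}e^{-k\mu}(k\mu)^{k-1}/k!$, termwise integration shows that the identifiable fraction decays like $\pi^2/(3\lambda^2)$ as $\lambda\to\infty$.

In the uniform setting of \citet{JES}, we determine the expected class size up to a factor $1+o(1)$. Let $N_n=2^{n^2+O(n\log n)}$ be the number of ADMGs on $n$ vertices.

\begin{theorem}\label{thm:uniform}
There is a constant $\alpha\in(0,1)$ such that a uniformly random ADMG $G$ has no d-separation at all with probability $\alpha+o(1)$, and
\[
\E|\MEC(G)|=(\alpha^2+o(1))\,N_n .
\]
Moreover, $|\MEC(G)|\ge N_n/n^{\omega}$ w.h.p.\ for every $\omega=\omega(n)\to\infty$.
\end{theorem}

Confounded models also satisfy equality constraints that are not conditional independences \citep{VP}. These define the nested Markov model \citep{RERS}. Let $\NEC(G)$ be the set of ADMGs with the same nested Markov model as $G$. At bounded degree, the additional constraints remove the transition.

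\begin{theorem}\label{thm:nested}
For all fixed $c,\lambda>0$ and $G\sim A(n,c/n,\lambda/n)$, we have $\E\log|\NEC(G)|=\Theta(n)$.
\end{theorem}

Section~\ref{sec:prelim} collects definitions and known results, and Section~\ref{sec:anc} counts ancestors in $D(n,p)$. Sections~\ref{sec:threshold}--\ref{sec:nested} prove the four theorems in order, with two technical proofs deferred to the appendix. Section~\ref{sec:disc} discusses limitations and open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graphical Models}

An ADMG $G$ consists of a DAG on a vertex set $V$ and an arbitrary set of bidirected edges. The endpoints of a bidirected edge are \emph{siblings}. For $X\subseteq V$, let $\Pa(X)$ be the set of parents of vertices in $X$, and let $F(X)=X\cup\Pa(X)$. The set $\An(X)$ of ancestors includes $X$ itself, and $X$ is \emph{ancestral} if $\An(X)=X$. We write $\An(u,v)$ for $\An(\{u,v\})$. Two vertices are \emph{incomparable} if neither is an ancestor of the other.

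The \emph{districts} of $X$ are the connected components of the bidirected graph induced on $X$. We write $\dis(v)$ for the district of $\An(v)$ that contains $v$, and we put $T(v)=F(\dis(v))$. A subscript names the graph when it is not $G$.

\subsection{Markov Equivalence}

The class $\MEC(G)$ consists of all ADMGs on $V$ with the same d-separations as $G$. (For mixed graphs, d-separation is also called m-separation.) For an ancestral set $X$, the \emph{moral graph} $M(X)$ is the undirected graph on $X$ formed by a clique on $F(\Gamma)$ for each district $\Gamma$ of $X$.

\begin{lemma}[\citealp{R03}]\label{lem:moral}
Vertices $u,v$ are d-separated given $Z$ if and only if $Z$ separates them in $M(\An(\{u,v\}\cup Z))$.
\end{lemma}

Two distinct vertices are \emph{separable} if some set d-separates them. Let $\iota(G)$ be the number of inseparable pairs. The following consequences are standard.

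\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item The pair $u,v$ is inseparable if and only if $u,v\in F(\Gamma)$ for some district $\Gamma$ of $\An(u,v)$. In that case $v\in\Gamma$ unless $v\in\An(u)$. In particular, a proper ancestor $u$ of $v$ is inseparable from $v$ if and only if $u\in T(v)$.
\item Let $b,b'$ be separable, and let $w$ be inseparable from both. Then the statement $w\in\An(b,b')$ has the same truth value in all members of $\MEC(G)$.
\item $|\MEC(G)|\le\min\{6^{\iota(G)},\,n!\,4^{\iota(G)}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Moral graphs grow with $X$. So a pair adjacent in $M(\An(u,v))$ is inseparable, and any other pair is separated by $\An(u,v)\setminus\{u,v\}$. If $v$ has a child in $\An(u,v)$, then $v\in\An(u)$. This gives (a). In (b), if $w\in\An(b,b')$, then $b-w-b'$ is a path in $M(\An(b,b'))$, so every separating set contains $w$. Otherwise the separating set just described avoids $w$. For (c), every edge of an equivalent graph joins an inseparable pair. Such a pair has six possible states, and four once a topological order is chosen.
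\end{proof}

The \emph{maximal ancestral graph} $G^*$ has the edges $u\to v$ for $u\in T(v)\setminus\{v\}$, and a bidirected edge for each incomparable inseparable pair. It is Markov equivalent to $G$ and has the same ancestor relation \citep{RS,HE}. We call a vertex \emph{solitary} if it has no sibling in $G^*$. We also use the following rule for deleting edges.

\begin{lemma}[\citealp{JES}]\label{lem:delete}
If an ADMG contains $u\to w\to v$, $w\leftrightarrow v$ and $u\to v$, then deleting $u\to v$ preserves Markov equivalence.
\end{lemma}

\subsection{Random Graphs}

Let $D\sim D(n,p)$. Each DAG with $e$ edges has probability proportional to its \emph{weight} $(p/(1-p))^e$. We use three properties of this distribution.

\emph{Domination.} Acyclicity is a decreasing event. By the inequality of \citet{Harris}, $D$ is stochastically dominated by the directed graph with independent edges of probability $p$.

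\emph{Splitting.} Condition on a given set $X$ being ancestral. Then $D[X]\sim D(|X|,p)$ and $D[V\setminus X]\sim D(n-|X|,p)$, each edge from $X$ to $V\setminus X$ has probability $p$, and all of these are independent. This is immediate from the definition. Conditioning on $\An(v)=X$ adds only the requirement that $v$ is the unique sink of $D[X]$.

\emph{Towers.} Removing all sources repeatedly splits $V$ into layers $H_1,H_2,\dots$ of sizes $h_1,h_2,\dots$. Given the layers, the parent sets are independent. For $v\in H_j$ with $j\ge2$, the set $\Pa(v)$ is a $p$-random subset of the earlier layers conditioned to meet $H_{j-1}$ \citep{TVK,JES}. Hence edges between non-consecutive layers are independent with probability $p$, and $v$ has on average at most $1+ph_{j-1}$ parents in $H_{j-1}$.

Given $D$, the bidirected graph on any $N$ vertices is an Erd\H{o}s--R\'enyi graph. Suppose that $N\to\infty$ and $Nq\to\mu\in[0,\infty]$. Then w.h.p.\ its largest component has $(\theta(\mu)+o(1))N$ vertices and every other component has $o(N)$. If $L\to\infty$ slowly, a given vertex lies in a component of more than $L$ vertices with probability $\theta(\mu)+o(1)$ \citep{ER}.

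\section{Ancestors in Sparse Random DAGs}\label{sec:anc}

In a total order, exactly $m$ vertices have at most $m$ ancestors. The main result of this section is that $D(n,p)$ exceeds this count by about $1/p$. Let $S_m$ be the set of vertices with at most $m$ ancestors.

\begin{prop}\label{prop:anc}
Let $D\sim D(n,p)$.
\begin{enumerate}
\item For all $n,p,m$, we have $\E|S_m|\le m+1/p$. The expected number of incomparable pairs is at most $n/p$.
\item Let $1/p=\Theta(n)$ and fix $\eta>0$. With probability $1-e^{-\Omega(n)}$, all $u,v$ satisfy $|\An(u,v)|\le\max\{n-1/p,0\}+\eta n$.
\item Let $np\to c\in(1,\infty]$ and fix $0<x<1-1/c$. Then $|S_{xn}|=(x+1/c+o(1))n$ w.h.p.
\end{enumerate}
\end{prop}

We use the generating function of \citet{Rob}, whose zeros also underlie the enumeration results of \citet{BRRW} and \citet{DPRRW}. Define the \emph{mass} of a family of DAGs on $m$ labeled vertices as its total weight times $(1-p)^{\binom m2}/m!$. Let $a_m$ be the mass of all DAGs, and let $b_m$ be the mass of those with exactly one sink. The optional edges from an $m$-set to its complement have total weight $(1-p)^{-m(n-m)}$. So for a family $\mathcal F$ on $m$ vertices that is closed under relabeling,
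\begin{equation}\label{eq:mass}
\E\,\#\{X\text{ ancestral}:D[X]\in\mathcal F\}=\operatorname{mass}(\mathcal F)\,\frac{a_{n-m}}{a_n}.
\end{equation}
Inclusion--exclusion over sets of sources gives
\[
\sum_{n\ge0}a_nz^n=\frac1{\varphi(z)},\qquad\text{where}\quad\varphi(z)=\sum_{j\ge0}(1-p)^{\binom j2}\frac{(-z)^j}{j!}.
\]
The entire function $\varphi$ has order zero, and its zeros are real and positive \citep{MFB}. Thus $\varphi(z)=\prod_{i\ge1}(1-z/\rho_i)$ with $\rho=\rho_1\le\rho_2\le\cdots$. The series shows that $\varphi'(z)=-\varphi((1-p)z)$. Hence $\varphi'(\rho)\ne0$, and so $\rho<\rho_2$.

For $i\ge2$ put $r_i=\rho/\rho_i$, and let $\beta_m=\sum_{i\ge2}r_i^m$. Let $W$ be the sum of independent geometric variables given by
\begin{equation}\label{eq:pgf}
\E s^W=\prod_{i\ge2}\frac{1-r_i}{1-r_is}=\exp\Big(\sum_{m\ge1}\frac{\beta_m}{m}(s^m-1)\Big).
\end{equation}
This one variable describes the ancestor counts for every $n$.

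\begin{lemma}\label{lem:formula}
With $\kappa=\prod_{i\ge2}(1-r_i)^{-1}$, we have $a_n\rho^n=\kappa\Pr(W\le n)$ and $b_m\rho^m=1+\beta_m$. The expected number of vertices with exactly $m$ ancestors is
\[
\frac{b_ma_{n-m}}{a_n}=(1+\beta_m)\,\frac{\Pr(W\le n-m)}{\Pr(W\le n)}.
\]
\end{lemma}

\begin{proof}
The first identity follows from $1/\varphi(\rho s)=\kappa\,\E s^W/(1-s)$. The sets $\An(v)$ are exactly the ancestral sets with one sink. By \eqref{eq:mass}, the expected number of size $m$ is $b_ma_{n-m}/a_n$. These numbers sum to $n$, which means that $\sum_mb_mz^m=-z\varphi'(z)/\varphi(z)$. Therefore $b_m=\sum_{i\ge1}\rho_i^{-m}$.
\end{proof}

\begin{lemma}\label{lem:W}
For every $p$, we have $\E W=\sum_m\beta_m<1/p$. For every $\eta>0$ there is a $K$ such that, for all small $p$,
\[
\sum_{m\le K}\beta_m\ge\frac{1-\eta/2}{p}\qquad\text{and}\qquad\Pr\Big(W\le\frac{1-\eta}p\Big)\le e^{-\eta^2/(8Kp)}.
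\]
Consequently, $pW\to1$ in probability as $p\to0$.
\end{lemma}

\begin{proof}
The smallest zero of $\varphi'$ is $\zeta=\rho/(1-p)$, and $\zeta<\rho_2$ by Rolle's theorem. The logarithmic derivative at $\zeta$ gives $\sum_i1/(\rho_i-\zeta)=0$. Hence
\[
\E W=\sum_m\beta_m=\sum_{i\ge2}\frac{\rho}{\rho_i-\rho}<\sum_{i\ge2}\frac{\zeta}{\rho_i-\zeta}=\frac{\zeta}{\zeta-\rho}=\frac1p .
\]
Next, we have $\sum_mb_mz^m=z\varphi((1-p)z)/\varphi(z)$ and $\varphi(z)=\exp(-\sum_mb_mz^m/m)$. In terms of $t_m=b_m/p^{m-1}$, this reads
\[
\sum_mt_my^m=y\exp\Big(\sum_m\frac{1-(1-p)^m}{pm}\,t_my^m\Big).
\]
The fraction is at most $1$, and it tends to $1$ as $p\to0$. Replacing it by $1$ gives the equation of the tree function, whose coefficients are $m^{m-1}/m!$. By induction on $m$, we get $t_m\le m^{m-1}/m!$, with convergence to this value as $p\to0$.

Thus $\rho^{-m}\le b_m\le p^{m-1}e^m$ for all $m$, so $\rho\ge1/(ep)$. It follows that $\liminf_{p\to0}p\beta_m\ge m^{m-1}e^{-m}/m!$. These numbers sum to $1$, which gives $K$. By \eqref{eq:pgf}, for $t>0$,
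\[
\E e^{-tW}\le\exp\Big(\sum_{m\le K}\beta_m\big(-t+t^2m/2\big)\Big)\le\exp\Big(-\frac{t(1-\eta/2)}p+\frac{t^2K}{2p}\Big).
\]
Markov's inequality with $t=\eta/(2K)$ gives the tail bound. Together with $\E[pW]<1$, it implies the convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anc}]
(a) The two lemmas give $\E|S_m|\le\sum_{j\le m}(1+\beta_j)\le m+1/p$. The number of incomparable pairs is $\binom{n+1}2-\sum_v|\An(v)|=\sum_{m=0}^{n-1}(|S_m|-m)$.

(b) Reveal $\An(u)$, and then apply Lemma~\ref{lem:formula} to the remaining DAG. The expected number of sets of size $m$ that have the form $\An(u,v)$ is at most
\[
\Big(b_m+\sum_{0<j<m}b_jb_{m-j}\Big)\frac{a_{n-m}}{a_n}\le\frac{4n}{p^2}\cdot\frac{\Pr(W\le n-m)}{\Pr(W\le n)}.
\]
The sequence $\Pr(W\le k)$ is log-concave, being a limit of convolutions of geometric sequences. So the last ratio does not decrease when we replace $n$ by $n'=\max\{n,\lceil(1+\eta')/p\rceil\}$, where $\eta'>0$ is fixed. By Lemma~\ref{lem:W}, the ratio is therefore $e^{-\Omega(n)}$ for all $m\ge n'-(1-\eta')/p$. This cutoff is at most $\max\{n-1/p,0\}+2\eta'/p+1$. Take $\eta'$ small and sum over $m$.

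(c) Let $m=\lfloor xn\rfloor$. Always $|S_m|\ge m$, so the case $c=\infty$ follows from (a). For $c<\infty$, Lemmas~\ref{lem:formula} and~\ref{lem:W} give $\E|S_m|=(x+1/c+o(1))n$, and we bound the second moment.

Let $u,v$ be independent uniformly random vertices. Condition on $\An(u)=X$ with $|X|\le m$. By splitting and (a), the expected number of $v$ with $|\An(u,v)|\le m$ is at most $|X|+(m-|X|)+1/p$. Hence, for every $m$,
\begin{equation}\label{eq:two}
\Pr(|\An(u,v)|\le m)\le\big((m+1/p)/n\big)^2 .
\end{equation}

We claim that one of the two ancestor sets nearly contains the other. Condition on $X=\An(u)$, on $D[X]$, on $D[V\setminus X]$ and on $v$. This determines $Y=\An(v)\setminus X$. Suppose that $|Y|\ge\eta n$, and fix $K$. A vertex of $X$ with at least $K$ descendants in $X$ is an ancestor of $v$ unless none of them has an edge to $Y$. That has probability at most $e^{-K\eta np}$. Every other vertex of $X$ has a directed path of length at most $K$ to $u$. By domination, the unconditional expected number of such vertices is $O(1)$. As $K$ is arbitrary, the probability that both $\An(v)\setminus\An(u)$ and $\An(u)\setminus\An(v)$ have at least $\eta n$ vertices tends to $0$.

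By \eqref{eq:two}, it follows that $\E(|S_m|/n)^2=\Pr(u,v\in S_m)\le(x+\eta+1/c)^2+o(1)$ for every $\eta>0$. Chebyshev's inequality completes the proof.
\end{proof}

\section{The Threshold}\label{sec:threshold}

The largest ancestor sets have about $n-1/p$ vertices, and a set has a giant district once its size exceeds $1/q$. This is the source of the condition in Theorem~\ref{thm:threshold}. Without a giant district, there are few inseparable pairs. With one, there are many equivalent graphs, because a vertex can be attached to a district in any way.

\begin{lemma}\label{lem:rewire}
Let $\Gamma_v$ be a largest district of $\An(v)\setminus\{v\}$, and let $R$ be the set of vertices $v$ with a sibling in $\Gamma_v$. Then $|\MEC(G)|\ge\prod_{v\in R}(2^{|\Gamma_v|}-1)$.
\end{lemma}

\begin{proof}
For each $v\in R$, replace its set of siblings in $\Gamma_v$ by any nonempty subset of $\Gamma_v$. Different choices give different graphs. We show by induction that the districts of every ancestral set $X$ are unchanged. Let $v$ be the last vertex of $X$ in a topological order. The districts of $X\setminus\{v\}$ are unchanged, and one of them contains $\Gamma_v$. So $v$ has siblings in the same districts as before. Lemma~\ref{lem:moral} now gives equivalence.
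\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Below, $\delta>0$ denotes a small constant that depends only on $\eps$.

(a) By Lemma~\ref{lem:basic}(c), it suffices to show that $\E\iota(G)=O(n^2(p+q))$. Suppose first that $1/p\ge(1+\eps/2)n$, so that $np\le1-\delta$. Domination and counting paths give $\Pr(u\in\An(v))\le p/\delta$ for $u\ne v$, and $\E|\An(u,v)|\le2/\delta$. If $u,v$ are incomparable and inseparable, then $v$ has a sibling in $\An(u,v)$. So a pair is inseparable with probability at most $2(p+q)/\delta$.

Otherwise, $1/q\ge\max\{n-1/p,0\}+\eps n/2$. In particular, $nq=O(1)$. With probability $1-e^{-\Omega(n)}$, all pairs have at most $\max\{n-1/p,0\}+\eps n/4$ ancestors. This is trivial if $1/p\le\eps n/4$, and otherwise it is Proposition~\ref{prop:anc}(b). The exceptional event contributes $o(1)$ to $\E\iota(G)$.

Fix a DAG with this property and with $e$ edges. Then $q|\An(u,v)|\le1-\delta$ for all $u,v$. By counting paths, two given vertices share a district of $\An(u,v)$ with probability at most $q/\delta$. By Lemma~\ref{lem:basic}(a), an inseparable pair $u,v$ either shares a district of $\An(u,v)$, or can be ordered so that $u\to w$ for some $w\in\dis(v)$. The expected number of such pairs is at most $n^2q/\delta+e(1+nq/\delta)$. Finally, $\E e\le n^2p$ by domination.

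(b) The upper bound is trivial. Passing to subsequences, we may assume that $np\to c\in(1,\infty]$. Put $x=1-1/c-\eps/2$, so that $xn\ge1/q+(\eps/2-o(1))n$. By Proposition~\ref{prop:anc}(c), w.h.p.\ at least $\eps n/3$ vertices have more than $xn$ ancestors. Fix such a DAG.

Since $q\ge1/n$, each of these vertices satisfies $q(|\An(v)|-1)\ge1+\eps/3$. So w.h.p.\ all but $o(n)$ of them have $|\Gamma_v|\ge\delta n$. Reveal the bidirected edges vertex by vertex in a topological order. The set $\Gamma_v$ is known before $v$ is reached. If $|\Gamma_v|\ge\delta n$, then $v$ has a sibling in it with conditional probability at least $1-e^{-\delta}$. Hence w.h.p.\ this happens for $\Omega(n)$ vertices, and Lemma~\ref{lem:rewire} applies.
\end{proof}

\section{Sparse Random ADMGs of Growing Degree}\label{sec:exact}

Throughout this section, $p$ and $q$ are as in Theorem~\ref{thm:exact}. Relabel the vertices $1,\dots,n$ layer by layer, breaking ties by their old labels. By Proposition~\ref{prop:anc}(a), w.h.p.\ there are $o(n^2)$ incomparable pairs. So every layer has size $o(n)$, and all but $o(n)$ vertices are \emph{regular}, meaning incomparable to only $o(n)$ others. By domination and Chernoff bounds, w.h.p.\ the maximum directed degree $\Delta$ is $o(n)$, and
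\begin{equation}\label{eq:edges}
\text{for all }X,Y\subseteq V,\text{ at most }2p|X||Y|+3n\text{ directed edges go from }X\text{ to }Y.
\end{equation}

Let $C(v)$ be the district of $\{1,\dots,v\}$ that contains $v$. Given the layers, these sets are independent of the directed edges. We have $\dis(v)\subseteq C(v)$, and Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:blanket}
u<v\text{ inseparable}\quad\Longrightarrow\quad u\in F(C(v)).
\end{equation}
Let $L\to\infty$ sufficiently slowly. Call $v$ \emph{small} if $|C(v)|\le L$, and \emph{large} otherwise. The sets $C(v)$ that contain a given vertex form a strictly increasing chain, so at most $L$ of them belong to small vertices.

We will show that almost nothing can be learned about the edges into a large vertex, and that almost all edges into a small vertex are identifiable. For the first claim, we need more freedom than Lemma~\ref{lem:rewire} offers. Given a vertex $v_0$, call $v$ \emph{heavy} if $v_0\in\dis(v)$. If $w\in\An(v)$ and both are heavy, then $\dis(w)\subseteq\dis(v)$, and so $T(w)\subseteq T(v)$. For heavy $w$, define
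\[
U(w)=\{u\in\An(w)\setminus\{w\}:\ u\text{ is heavy, or }u\text{ is solitary and }T(u)\subseteq T(w)\}\subseteq T(w).
\]

\begin{lemma}\label{lem:free}
Choose some heavy vertices as anchors. Assign to some of the other heavy vertices $v$ an anchor $w(v)\in\An(v)$. For all assigned $v$ and all $u\in U(w(v))$, prescribe arbitrarily whether $u\to v$ is present and whether $u\leftrightarrow v$ is present. Then some graph in $\MEC(G)$ meets all prescriptions.
\end{lemma}

\begin{proof}
Let $G'$ be obtained from $G^*$ by adding all edges $w(v)\leftrightarrow v$ and the prescribed bidirected edges. Every d-separation of $G'$ holds in $G^*$, and hence in $G$. For the converse, it suffices to show that $M_{G'}(X)\subseteq M_G(X)$ for each ancestral set $X$.

We have $F_{G'}(v)=T(v)$, and $T(v)\subseteq F_G(\Gamma)$ if $v$ lies in the $G$-district $\Gamma$ of $X$. Each bidirected edge of $G^*$ in $X$ stays inside one $G$-district. All heavy vertices of $X$ lie in the $G$-district $\Gamma_0$ of $v_0$. Each added edge joins two heavy vertices, or joins a heavy vertex $v$ to a solitary vertex $u$ with $T(u)\subseteq T(v)$.

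So a $G'$-district of $X$ either lies inside a $G$-district, or consists of vertices of $\Gamma_0$ and solitary vertices $u$ with $T(u)\subseteq F_G(\Gamma_0)$. In both cases its clique lies inside a clique of $M_G(X)$. Thus $G'\in\MEC(G)$.

For each prescribed pair, $G'$ contains $u\to w(v)\to v$, $w(v)\leftrightarrow v$ and $u\to v$. Remove the unwanted edges $u\to v$ one at a time by Lemma~\ref{lem:delete}. The other three edges are never removed.
\end{proof}

\begin{lemma}\label{lem:typical}
The following hold w.h.p.
\begin{enumerate}
\item $\sum_{v\text{ large}}v=(\Phi(\lambda)/2+o(1))n^2$.
\item All but $o(n)$ small vertices are solitary.
\item Let $\lambda>1$ and fix $0<\eps<1-1/\lambda$. For a suitable $v_0$, all but $\eps n+o(n)$ large vertices $w$ are heavy and satisfy $|U(w)|\ge w-2\eps n-o(n)$.
\end{enumerate}
\end{lemma}

The proof is in the appendix. For small vertices, we use a deterministic certificate of identifiability.

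\begin{lemma}\label{lem:cert}
Let $I\subseteq I'$ be initial segments of $\{1,\dots,n\}$. Let $a\to v$ be an edge with $v$ solitary and $a\notin I'\cup F(C(v)\setminus\{v\})$. Suppose that
\begin{enumerate}[label=(\Alph*)]
\item every $x\notin I'\cup C(v)$ that is joined to $C(v)$ by an edge of any kind has two parents in $I\setminus F(C(v))$ that are separable from each other;
\item every $w\in I'\cap F(C(v))$ is separable from some parent of $a$.
\end{enumerate}
Then $a\to v$ is identifiable.
\end{lemma}

\begin{proof}
Let $G'\in\MEC(G)$, and let $J$ be the set of vertices $x$ covered by (A). We first show that
\begin{equation}\label{eq:key}
\dis_G(w)\cap J\ne\emptyset\quad\Longrightarrow\quad w\notin\dis_{G'}(v).
\end{equation}
Take $x$ in this intersection, with parents $b,b'$ as in (A). Both precede $w$ and lie in $T(w)$, so $w\notin\An_{G'}(b)$ by Lemma~\ref{lem:basic}(b). By Lemma~\ref{lem:basic}(a), $w$ lies in a $G'$-district $\Gamma$ of $\An_{G'}(b,w)$ with $b\in F_{G'}(\Gamma)$. If $w\in\dis_{G'}(v)$, then $\Gamma$ and $v$ lie in one $G'$-district of $\An_{G'}(b,v)$. This makes $b$ and $v$ inseparable, contrary to \eqref{eq:blanket}.

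Now $a\in J$. Let $b$ be one of its two parents from (A). As above, $a\notin\An_{G'}(b)$. Lemma~\ref{lem:basic}(b) for the separable pair $b,v$ then gives $a\in\An_{G'}(v)$, and hence $a\in T_{G'}(v)$. By \eqref{eq:key}, $a\notin\dis_{G'}(v)$. So $G'$ has an edge $a\to w$ with $w\in\dis_{G'}(v)$. Suppose that $w\ne v$. Then $w$ is inseparable from both $a$ and $v$, and $\dis_G(w)$ avoids $J$.

If $w>v$, then $v\in T(w)$ because $v$ is solitary. So $\dis_G(w)$ contains a child of $v$, or it contains a bidirected path from $v$ to $w$. Such a path leaves $C(v)$ at a vertex larger than $v$. In both cases $\dis_G(w)$ meets $J$, a contradiction.

So $w<v$, and $w\in F(C(v))$ by \eqref{eq:blanket}. As $w\notin J$, we have $w\in I'\cup C(v)$. If $w>a$, then $w\in C(v)$, and \eqref{eq:blanket} gives $a\in F(C(w))\subseteq F(C(v)\setminus\{v\})$, which is excluded. If $w<a$, then $w$ is separable from a parent of $a$. This is (B) when $w\in I'$, and otherwise the parent $b$ works by \eqref{eq:blanket}. Lemma~\ref{lem:basic}(b) gives $a\notin\An_{G'}(w)$, contradicting the edge $a\to w$. Hence $w=v$.
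\end{proof}

\begin{lemma}\label{lem:most}
Let $\lambda<\infty$ and fix a small $\delta>0$. W.h.p., all but $O(\delta n^2p)$ directed edges into small vertices satisfy the hypotheses of Lemma~\ref{lem:cert}, for suitable $I$ and $I'$.
\end{lemma}

This proof is also in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) By \eqref{eq:blanket} and Lemma~\ref{lem:typical}(a),
\[
\iota(G)\le\sum_{v\text{ large}}v+nL(1+\Delta)=(\Phi(\lambda)/2+o(1))n^2 .
\]
Lemma~\ref{lem:basic}(c) gives the upper bound, which settles the case $\lambda\le1$.

For $\lambda>1$, cut $\{1,\dots,n\}$ into intervals of length $\eps n$. Consider the regular vertices that satisfy the conclusion of Lemma~\ref{lem:typical}(c). In each interval, make the first of them an anchor, and assign it to those of the others that are its descendants. All but $\eps n+o(n)$ large vertices $v$ are assigned, and they satisfy $|U(w(v))|\ge v-3\eps n-o(n)$. By Lemma~\ref{lem:free},
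\[
\log|\MEC(G)|\ge2\sum_{v\text{ assigned}}|U(w(v))|\ge(\Phi(\lambda)-O(\eps))n^2 .
\]

(b) Condition on the layers and the bidirected edges. The expected number of edges between consecutive layers is $o(n^2p)$, and all other edges are independent. By Lemma~\ref{lem:typical}(a), w.h.p.\ there are $(1/2+o(1))n^2p$ directed edges, and a fraction $\Phi(\lambda)+o(1)$ of them end in large vertices.

If $\lambda<\infty$, Lemmas~\ref{lem:cert} and~\ref{lem:most} show that all but $o(n^2p)$ edges into small vertices are identifiable. If $\lambda>1$, Lemma~\ref{lem:free} shows that an edge $u\to v$ can be identifiable only if $v$ is unassigned or $u\notin U(w(v))$. Apply \eqref{eq:edges} to the unassigned large vertices and to each interval. This leaves $O(\eps n^2p)$ identifiable edges into large vertices, and $\eps$ is arbitrary. For the excluded values of $\lambda$, the respective sets of edges have size $o(n^2p)$.
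\end{proof}

\section{Uniformly Random ADMGs}\label{sec:uniform}

Call an ancestral set \emph{split} if it has more than one district. By Lemma~\ref{lem:moral}, if $Z$ d-separates $u$ and $v$, then $\An(\{u,v\}\cup Z)$ is split. For $p=q=1/2$, split sets are few and small, so all independences involve a bounded number of variables.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
By \eqref{eq:mass} and Lemma~\ref{lem:formula}, the expected number of ancestral sets of size $m$ is $a_ma_{n-m}/a_n\le\kappa$. Each is split with probability
\[
d_m\le\sum_{1\le j\le m/2}\binom mj2^{-j(m-j)}=O(m2^{-m}).
\]
So the union $Q$ of all split sets has bounded expected size. The expected number of separable pairs is at most $\kappa\sum_mm^2d_m=O(1)$.

For fixed $k$, the graphs with $|Q|\le k$ fall into $O(n^k)$ classes, since all their d-separation statements lie inside $Q$. Hence $\Pr(|\MEC(G)|<N_n/n^{k+1})\le\E|Q|/k+o(1)$. This proves the last assertion.

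Let $\alpha_n$ be the probability of the class with no d-separation. By symmetry, a given pair is separable with probability $O(n^{-2})$, so every other class has probability $O(n^{-2})$. The ratio $\E|\MEC(G)|/N_n$ is the sum of the squared class probabilities, which is therefore $\alpha_n^2+O(n^{-2})$.

To show that $\alpha_n$ converges, let $X_m$ count the separable pairs with at most $m$ ancestors. Group the $k$-tuples of such pairs by the union of their ancestor sets. By \eqref{eq:mass}, $\E X_m^k$ is a fixed finite linear combination of the ratios $a_{n-j}/a_n$, which tend to $\rho^j$. Moreover, $X_m\le(h_1+\dots+h_m)^2$, and $\Pr(h_i\ge\ell)\le4\cdot2^{-\ell^2/4}$ for $\ell\ge5$ and large $n$ \citep[Proposition~3.2]{SS}. So $X_m$ has uniformly exponential tails, and it converges in distribution by the method of moments. Since $0\le\Pr(X_m=0)-\alpha_n\le\kappa\sum_{j>m}d_j$, the limit $\alpha$ exists.

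A graph or its complement is connected, so $d_m\le1/2$ and $1-d_m\ge4^{-d_m}$. Harris' inequality for the bidirected edges, followed by Jensen's inequality, gives
\[
\alpha_n\ge\E\prod_{X\text{ ancestral}}(1-d_{|X|})\ge4^{-\kappa\sum_md_m}>0 .
\]
Finally, reversing all edges shows that the DAG has at least two sources with probability $1-b_n/a_n\to1-1/\kappa>0$. Two given sources are separable with probability $1/2$. So $\alpha<1$.
\end{proof}

\section{Nested Markov Equivalence}\label{sec:nested}

The \emph{closure} $\langle X\rangle$ of a set $X$ is obtained from $V$ by alternating two steps until nothing changes. The first keeps only the ancestors of $X$ in the current induced graph, and the second keeps only the districts that meet $X$. A pair $u,v$ is \emph{densely connected} if $u\in\Pa(\langle v\rangle)$, or $v\in\Pa(\langle u\rangle)$, or $\langle\{u,v\}\rangle$ is a single district. Every adjacent pair is densely connected. ADMGs with the same nested Markov model have the same densely connected pairs \citep{SER,Evans}.

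A closure can only use directed paths through confounded vertices. The large ancestor sets of Section~\ref{sec:anc} depend on long paths, and these do not survive this restriction.

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
Put $r=(1-(1-q)^n)^{1/2}$, which is bounded away from $0$ and $1$. Any $k$ given vertices all have siblings with probability at most $r^k$. To see this, repeatedly take one of them with no known sibling, and reveal its pairs until an edge appears. Each attempt succeeds with probability at most $r^2$ and settles at most two vertices. The bound still holds if we condition on an edge between two other vertices.

Condition on the layers. For $v\in H_j$, let $f_j$ be the expected sum of $r^{\text{length}}$ over the directed paths that end in $v$. By the tower property, with $f_0=0$,
\[
f_j\le1+rf_{j-1}+p\sum_{i<j}h_if_i .
\]
So $g_j=\max_{i\le j}f_i$ satisfies $(1-r)g_j\le1+p\sum_{i<j}h_ig_i$. Induction gives
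\[
g_j\le\frac1{1-r}\prod_{i<j}\Big(1+\frac{ph_i}{1-r}\Big)\le\frac{e^{c/(1-r)}}{1-r}=:g=O(1).
\]

Call a directed path \emph{open} if all its inner vertices have siblings. Let $u,v$ be densely connected. Then either an open path joins them, or $u$ has a sibling with an open path, possibly trivial, to $u$ or to $v$. The expected number of pairs of the first kind is at most $ng/r$. A given ordered pair is of the second kind with probability at most $2qg/r^2$. So the expected number of densely connected pairs is $O(n)$. A member of $\NEC(G)$ has edges only on these pairs, which proves the upper bound.

By domination, a given pair forms a connected component $u\leftrightarrow v$ of $G$ with probability at least $q(1-q)^{2n}(1-p)^{4n}=\Omega(1/n)$. Each such component can independently be replaced by $u\to v$ without changing the model. This proves the lower bound. It also shows that Theorem~\ref{thm:threshold}(a) is tight for $p=c/n$ and $q=\lambda/n$.
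\end{proof}

\section{Discussion}\label{sec:disc}

Sparsity of a causal graph does not imply sparsity of its independence structure. Above the threshold, a graph with $O(n)$ edges has a maximal ancestral graph with $\Omega(n^2)$ edges, by Theorem~\ref{thm:threshold}(b) and Lemma~\ref{lem:basic}(c). Guarantees that assume a sparse maximal ancestral graph do not cover this regime. Theorem~\ref{thm:nested} shows that much of the missing information is still present in the observed distribution, which is a quantitative reason to develop discovery methods based on nested constraints. All our results concern exact constraints, and they say nothing about the sample size needed to detect them.

The threshold also depends on the prior. If a DAG is sampled from an upper triangular matrix with edge probability $c/n$, a vertex has at most $e^c$ ancestors on average. Linear ancestor sets appear there only at logarithmic degree \citep{PT}. The first argument in the proof of Theorem~\ref{thm:threshold}(a) then gives $\E\log|\MEC(G)|=O(n)$ whenever $q=O(1/n)$. Simulations that use this generator at bounded degree will therefore not show the transition.

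Three questions remain open. We have not determined the constant in Theorem~\ref{thm:threshold}(b) when $np$ is bounded. We do not know the class size on the critical curve $1/p+1/q=n$ at bounded degree. It would also be useful to find the densities at which nested equivalence classes reach size $2^{\Omega(n^2)}$.

\appendix

\section{Proofs for Sparse Random ADMGs of Growing Degree}

We keep the notation of Section~\ref{sec:exact}. Bounds on the expected number of exceptional vertices or edges are turned into high-probability bounds by Markov's inequality.

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
Since we allow $o(n)$ exceptions, it suffices to consider vertices $v$ with $v/n$ bounded away from $0$.

(a) Outside an event of probability $o(1)$, the vertex $v$ is large exactly when it has a sibling in the largest district of $\{1,\dots,v-1\}$. Given the bidirected edges among the earlier vertices, this has probability $\theta(\lambda v/n)+o(1)$ w.h.p., by the equation that defines $\theta$. The indicators minus their conditional probabilities are bounded martingale differences. Their sum with weights $v$ therefore has variance $O(n^3)$. Hence $\sum_{v\text{ large}}v=\sum_vv\,\theta(\lambda v/n)+o(n^2)$ w.h.p.

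(b) If $\lambda=\infty$, there are only $o(n)$ small vertices. Otherwise, fix the DAG and a regular vertex $v$, and let $Y$ be the set of $o(n)$ vertices incomparable to $v$. Given its size, $C(v)\setminus\{v\}$ is a uniformly random subset of $\{1,\dots,v-1\}$. So the probability that $v$ is small and $C(v)$ meets $Y$ is $o(1)$. The probability that $v$ is small and $C(v)$ has a sibling in $Y$ after $v$ is at most $L|Y|q=o(1)$.

If $v$ is small and neither event occurs, then the district of $v$ in $\An(v)\cup Y$ avoids $Y$. This set contains $\An(u,v)$ for every $u\in Y$. So $v$ is solitary by Lemma~\ref{lem:basic}(a).

(c) Fix the DAG and a regular vertex $v_*=(1/\lambda+\eps+o(1))n$. W.h.p., $\An(v_*)$ has a district of size at least $\delta n$, where $\delta\in(0,\eps/2)$ is a constant. Choose $v_0$ in this district.

All but $o(n)$ vertices $w>v_*$ are regular descendants of $v_*$. For each of them, w.h.p.\ $\An(w)$ has exactly one district of size at least $\delta n$, and this district contains $v_0$. It contains $w$ with probability $\theta(\lambda w/n)+o(1)$. This event implies that $w$ is large, and being large has the same probability up to $o(1)$. At most $\eps n+o(n)$ large vertices precede $v_*$. So all but $\eps n+o(n)$ large vertices $w$ are heavy and have $|\dis(w)|\ge\delta n$.

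Next we show that w.h.p.\ only $o(n^2)$ pairs $(x,w)$ satisfy
\begin{equation}\label{eq:bad}
|\An(w)\setminus\An(x)|\ge\delta n,\qquad|\dis(w)|\ge\delta n,\qquad F(x)\not\subseteq T(w).
\end{equation}
For this step, use the unconditioned model with its original labels, and fix $x$ and $w$. Condition on $X=\An(x)$, on $D[X]$ and on $D[V\setminus X]$. This determines $F(x)$ and $Y=\An(w)\setminus X$. Suppose that $|Y|\ge\delta n$. By splitting, each $a\in F(x)$ has at least $\delta np/2$ children in $Y$, except with probability $e^{-\Omega(np)}$.

Given $D$ and $|\dis(w)|$, the set $\dis(w)\setminus\{w\}$ is a uniformly random subset of $\An(w)\setminus\{w\}$. If $|\dis(w)|\ge\delta n$, then $\dis(w)$ misses all these children with probability $e^{-\Omega(np)}$. Since $\E|F(x)|\le1+np$, the event \eqref{eq:bad} has probability $o(1)$.

Now let $w$ be regular with $|\dis(w)|\ge\delta n$, and let $u<w-\eps n$ be small with $T(u)\not\subseteq T(w)$. Then \eqref{eq:bad} holds for some $x\in C(u)$. Each $x$ serves at most $L$ vertices $u$, so there are $o(n^2)$ such pairs $(u,w)$. By (b) and the count of heavy vertices, all but $\eps n+o(n)$ vertices are heavy, or small and solitary. Therefore, after discarding $o(n)$ further vertices $w$, the set $U(w)$ contains all but $\eps n+o(n)$ of the vertices before $w-\eps n$.
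\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:most}]
Assume that $3\delta\max\{1,\lambda\}<1$. Condition on the layers, which we may assume to have size $o(n)$. Let $I$ be the shortest union of initial layers with at least $\delta n$ vertices. Let $I'$ be $I$ together with the next layer, and let $I''=\{1,\dots,\lfloor2\delta n\rfloor\}$.

The bidirected graph on $I''$ is subcritical, so w.h.p.\ all but $o(n)$ of its vertices lie in districts of size at most $L$. If $w<b$ are inseparable vertices of $I''$, then by \eqref{eq:blanket} the district of $b$ contains $w$ or a child of $w$. Since $L(1+\Delta)=o(n)$, we get w.h.p.\ that
\begin{equation}\label{eq:sparse}
\text{each vertex of }I''\text{ is inseparable from only }o(n)\text{ later vertices of }I''.
\end{equation}
Also, w.h.p.\ $|F(C(v))|=o(n)$ for all small $v$. Note that separability of two vertices in an ancestral set depends only on the graph induced on that set.

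\emph{Condition (A).} Reveal the bidirected edges and fix a small vertex $v$. Reveal the parent sets of $I'\cup C(v)$. Then reveal all remaining directed edges except those that start in $I\setminus F(C(v))$. The unrevealed edges are independent with probability $p$, and we now know which vertices $x$ are covered by (A). We also know whether $|F(C(v))|=o(n)$ and whether \eqref{eq:sparse} holds within $I$. Suppose that both hold.

Except with probability $2e^{-\delta np/3}$, a covered vertex $x$ has a parent $b$ in the earlier half of $I\setminus F(C(v))$, and a parent in the later half that is separable from $b$. The number of covered pairs $(v,x)$ is at most $2L$ times the number of edges of $G$, which has expectation $O(n^2p)$. So w.h.p.\ (A) fails for only $o(n)$ small vertices.

\emph{Condition (B).} Start again from the layers and the bidirected edges. Fix a small $v$ and a vertex $a>3\delta n$ outside $C(v)$. Reveal the parent sets of $I''\cup C(v)$, and suppose that \eqref{eq:sparse} holds. The edges from $I''$ to $a$ are still independent. Each $w\in I'$ is separable from $(\delta-o(1))n$ vertices of $I''\setminus I'$, and one of them is a parent of $a$ except with probability $e^{-\delta np/2}$. So the expected number of such edges $a\to v$ that violate (B) is at most
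\[
\sum_{v\text{ small}}\E\big[|\Pa(v)|\,|F(C(v))|\big]\,e^{-\delta np/2}=O\big(nL(np)^2e^{-\delta np/2}\big)=o(n^2p).
\]

\emph{The remaining hypotheses.} Given the layers and the bidirected edges, $\Pa(v)$ is independent of $F(C(v)\setminus\{v\})$. For small $v$, the latter set has expected size $O(Lnp)$. Hence the expected number of edges $a\to v$ between non-consecutive layers with $v$ small and $a\in F(C(v)\setminus\{v\})$ is $O(Ln^2p^2)=o(n^2p)$. The expected number of edges between consecutive layers is also $o(n^2p)$.

Finally, by \eqref{eq:edges}, only $O(\delta n^2p)$ edges start at a vertex $a\le3\delta n$. Likewise, only $o(n^2p)$ edges end in the $o(n)$ small vertices that violate (A) or are not solitary.
\end{proof}

\end{document}
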